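# WOULD A SECOND STUDY TREAT THE SAME PEOPLE? REPRODUCIBLE SELECTION OF TREATMENT-BENEFIT SEGMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A segment-budgeted policy treats at most $m$ connected components of a treatment-benefit region. The number of persistent components can be stable while the people selected change completely under an arbitrarily small estimation error. We ask whether the selected region itself can be made stable. No deterministic rule achieves this, but a rule with a public random seed does. We construct a layer that always respects the capacity, overlap and segment constraints, and always earns at least the optimal gain at slightly stricter thresholds. At capacity $p$, a normalized uniform perturbation of size $\delta$ changes treatment for an expected fraction $O(p\delta)$ of the population. This order is optimal. The constant is independent of the budget, the dimension and the number of segments, and no margin or separation condition is needed. Individual treatment probabilities can also be made $O(\delta)$-stable. Realized individual decisions behave differently: for $N$ people, the optimal Lipschitz constant is bounded with one covariate, but has order $\log N$ with three or more.

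## 1 INTRODUCTION

Thresholding an estimated conditional average treatment effect (CATE) can produce a fragmented treatment rule. Anonymous (2027) proposes a deployability layer that keeps the $m$ persistent, overlap-supported segments with the largest estimated gains. That paper proves consistency of the persistent segment *count* under a local constancy condition. Its experiment measures a different kind of stability, the Jaccard similarity of the *treated sets* across repeated studies.

The first kind does not imply the second. Segments may tie, and a small perturbation may split, merge or create any number of them. Since they compete for $m$ slots, a change in one part of the covariate space can withdraw treatment in another. We ask how much stability a segment budget must cost.

One body of work studies clusters defined by superlevel sets. The whole cluster tree is stable (Eldridge et al., 2015), but guarantees for the clusters extracted from it rely on a gap in the persistence diagram (Chazal et al., 2013; Rolle & Scoccola, 2024; Andrianirina & Carrière, 2026). Bendich et al. (2020) avoid gaps by averaging over perturbed inputs. Their bounds concern numerical summaries and the Euclidean norm, so converting them to uniform error on $N$ function values costs a factor $\sqrt N$.

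A second body of work stabilizes decisions by randomization. Shared seeds and random thresholds underlie replicable learning (Impagliazzo et al., 2022) and Lipschitz algorithms for $\ell_1$ perturbations of graph weights (Kumabe & Yoshida, 2023). Barnhard et al. (2026) average policies over subsamples to stabilize welfare. Closest to our question, Epasto et al. (2020) select one of $N$ fixed options under uniform perturbations of their scores. They obtain a bounded Lipschitz constant for each option's probability, and the optimal order $\log N$ in total variation. In our problem, $m$ options are selected and the options themselves depend on the input.

**Our contribution.** First, we show that a segment budget is compatible with population-level stability at a universal constant (Theorem 2). Second, we obtain a universal constant for every individual's treatment probability, and an $O(\log N)$ constant for realized decisions and Jaccard distance (Theorem 4). Third, we show that the logarithm is necessary even when only one of *two* segments must be chosen (Theorem 5).

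## 2 SETUP

Let $P$ be the covariate distribution, on $\mathcal X\subset\mathbb R^d$, of the population to be served. It is known and common to all analyses. An important case is a *roster*, where $P$ is uniform on $N$ distinct points of $\mathcal X$. Fix a capacity $p\in(0,1)$, a budget $m\ge1$, a trimming level $\varepsilon>0$, and band widths $\lambda,\mu>0$ with $\varepsilon+\mu<1/2$.

An *input* consists of a bounded measurable CATE $\tau$ and a propensity score $e$, either true or estimated. Its capacity threshold is $t_p=\inf\{t:P(\tau>t)\le p\}$. For a *level* $s\ge0$, put

$$\mathcal S_s=\{x:\ \tau(x)>t_p+s\lambda/6,\ \ \min\{e(x),1-e(x)\}>\varepsilon+s\mu/6\}.$$

Thus $\mathcal S_0$ is the overlap-trimmed treatment-benefit region and has mass at most $p$. The region $\mathcal S_6$ uses the stricter thresholds $t_p+\lambda$ and $\varepsilon+\mu$.

The *segments* at level $s$ are the path components of $\mathcal S_s$, and $\Pi_s$ is their collection. Our only regularity condition is that each $\Pi_s$ is a finite family of Borel sets. The *gain* of $B\in\Pi_s$ is $\int_B(\tau-t_p-s\lambda/6)\,dP$. Let $g_s(x)$ be the gain of the segment containing $x$, with $g_s=0$ outside $\mathcal S_s$. Let $V(s)$ be the largest total gain of at most $m$ segments in $\Pi_s$.

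**Notations.** Primes denote objects computed from a second input. The distance between two inputs is

$$\delta=\max\{2\|\tau-\tau'\|_\infty/\lambda,\ \|e-e'\|_\infty/\mu\}.$$

The value of a region is $W(R)=\int_R(\tau-t_p)\,dP$. The Jaccard distance is the pseudometric $J(R,R')=P(R\triangle R')/P(R\cup R')$, with $0/0=0$. The symbols $\mathbb P$ and $\mathbb E$ refer to the seed.

## 3 FRAMEWORK

### 3.1 Admissible Layers

**Definition 1.** *A region $R$ is admissible if it is a union of at most $m$ segments, each from a level in $[0,6]$, and $W(R)\ge V(6)$. A layer maps an input and a random seed to a region that is almost surely admissible.*

The rule of Anonymous (2027) is a deterministic layer in this sense. Comparing with $V(6)$ instead of $V(0)$ is our only concession on value. Some concession is necessary, because the exact maximizer of gain jumps in the example of Section 5.

### 3.2 Seeded Deployability Layer

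For $0\le r\le3$, define the *price of a slot* by

$$\theta_r=\min\big\{c\ge0:\ \{g_{6-r}>c\}\text{ is covered by fewer than }m\text{ segments of }\Pi_r\big\}.$$

The minimum exists because $g_{6-r}$ takes finitely many values. The $m$-th largest gain at a single level can oscillate as segments appear and merge. Measuring gain and connectivity at different levels makes $\theta_r$ monotone.

For $0\le z\le1$, define the *forced* and *eligible* sets

$$F_z=\{g_{5+z}>\theta_{1+z}\},\qquad E_z=\{g_{2+z}\ge\theta_{2+z}\}\cap\{g_{2+z}>0\}.$$

Both are empty by convention for $z>1$.

**Selection.** Let $\Pi$ be a finite family of disjoint sets, called blocks, and let $E,F\subset\mathcal X$. A block is *forced* if it meets $F$. It is a *contender* if it meets $E$ but not $F$. Given a ranking of the contenders, $\operatorname{Sel}(\Pi,E,F)$ takes all forced blocks and then adds contenders in rank order while fewer than $m$ blocks have been taken.

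The layer draws independent uniform variables $U_1,U_2,U_3$ on $[0,1]$ and returns

$$R=\operatorname{Sel}(\Pi_{U_1},E_{U_2},F_{U_3}).\tag{1}$$

**Ranking rules.** We use four rules, each with randomness independent of the $U_i$.

*Mass rule.* The seed contains a Poisson process on $\mathcal X\times(0,\infty)$ with intensity $P\otimes dt$. Let $T(B)$ be the first arrival time in $B$. Contenders are ranked by decreasing

$$w(B)=\max\Big\{\frac1{T(B)},\ \frac19\Big(P(B)+\frac1{T(B)}\Big)\Big\}.\tag{2}$$

The first term is min-hashing (Broder, 1997). The second prevents a large segment from receiving a very low priority.

*Lottery rule.* Contenders are ranked uniformly at random.

*Line rule.* If $d=1$, contenders are intervals and are ranked from left to right.

*Roster rule.* For each of the $N$ individuals, let $a(y)=\sup\{z:y\in E_z\}$, with $\sup\emptyset=0$. Give $y$ the score $a(y)+\eta_y$, where the $\eta_y$ are independent with density proportional to $(N+1)^{-\eta}$ on $(0,1)$. In (1), replace $E_{U_2}$ by the individuals with score above $1$, and rank contenders by their largest score. These exponential shifts follow Miller et al. (2013).

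### 3.3 Policy Interpretation

Forced segments are clearly worth a slot, while contenders are interchangeable within the threshold band. Consequently the value guarantee holds for almost every seed, and not merely on average.

**Proposition 1.** *Under each rule, $R$ is almost surely admissible. Every selected segment meets $\mathcal S_2$, and so persists when its two thresholds are raised by $\lambda/6$ and $\mu/6$.*

## 4 THEORETICAL DEVELOPMENT

Throughout, $R$ and $R'$ are computed with the same seed from two inputs at distance $\delta$. We have not optimized constants. All proofs appear in Appendix A.

### 4.1 Stability of the Treated Population

**Theorem 2.** *For every $P$, $d$ and $m$, the mass rule satisfies*

$$\mathbb E\,P(R\triangle R')\le336\,p\,\delta.$$

The two inputs may have different numbers of segments, and no matching between their segments is assumed. If the deployed region always uses at least a fraction $\gamma$ of the capacity, the theorem also gives $\mathbb E\,J(R,R')\le336\,\delta/\gamma$.

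**Corollary 3.** *Let $R$ use the true input. Let $\widehat R$ use an estimated input, independent of the seed, at distance $\hat\delta$ from the truth. Under the mass rule,*

$$\mathbb E\big[P(\widehat R\triangle R)\mid\text{data}\big]\le336\,p\hat\delta,\qquad W(\widehat R)\ge V(6+6\hat\delta)-p\lambda\hat\delta,$$

*where $W$ and $V$ refer to the true input. In particular, two studies that share a seed, and have uniform CATE error $O_p(r_n)$ and uniform propensity error $O_p(c_n)$, disagree on a population fraction $O_p(r_n/\lambda+c_n/\mu)$.*

The margin, density, local constancy and overlap topology conditions used by Anonymous (2027) for the segment count are not needed here.

### 4.2 Stability of Individual Decisions

An individual may care about the probability of being treated, or about whether the realized decision survives a new analysis.

**Theorem 4.** *For every budget $m$ and every $x\in\mathcal X$:*

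*(i) The lottery rule satisfies $|\mathbb P(x\in R)-\mathbb P(x\in R')|\le60\,\delta$.*

*(ii) If $d=1$, the line rule satisfies $\mathbb P(x\in R\triangle R')\le60\,\delta$.*

*(iii) On a roster of size $N$, the roster rule satisfies*

$$\max\{\mathbb P(x\in R\triangle R'),\ \mathbb E\,J(R,R')\}\le120\,\delta\log(N+1).$$

Part (i) suggests that a better use of the seed might remove the logarithm in (iii). The next result rules this out.

**Theorem 5.** *Let $\mathcal X=[0,1]^d$ with $d\ge3$, let $m=1$, and take any roster with $n=\lfloor pN\rfloor\ge4096$. For every layer there are an individual $x$ and two continuous inputs at distance $\delta\le5/\log_2n$ such that*

$$\mathbb P(x\in R\triangle R')\ge\frac1{600},\qquad\mathbb E\,J(R,R')\ge\frac1{300}.$$

*Both inputs have exactly two segments at every level in $[0,6]$.*

For fixed $p$, the order $\log N$ is therefore optimal for both quantities. The lower bound of Epasto et al. (2020) uses $N$ competing options. Here there are only two, and the obstruction is that no stable labelling can tell them apart as their shapes change.

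## 5 A WORKED EXAMPLE

Let $P$ be uniform on $[0,1]$, $m=1$ and $e\equiv1/2$. Take disjoint closed intervals $I_1,I_2$ of length $p/2$, and for $b\in[-1,1]$ set

$$\tau_b=1+\lambda(3+b)\mathbf 1_{I_1}+\lambda(3-b)\mathbf 1_{I_2}.$$

The persistent segment count equals two and is locally constant throughout this family. Suppose that $b=0$ is estimated with a continuous, symmetric error. Two independent studies using the largest-gain rule then treat disjoint populations with probability $1/2$, however small the error is.

**Proposition 6.** *Fix a layer and an integer $k\ge1$, and let $\delta=4/k$. Some two members of this family at distance $\delta$ satisfy*

$$\mathbb E\,P(R\triangle R')\ge p\delta/4,\qquad|\mathbb P(x\in R)-\mathbb P(x\in R')|\ge\delta/4\quad(x\in I_1).$$

*If the layer is deterministic, their regions are disjoint.*

Thus randomization is necessary, and Theorems 2, 4(i) and 4(ii) are optimal up to constants.

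## 6 DISCUSSION

Stable segment counts and stable policies are separate properties. Theorem 2 stabilizes the treated population however much the count changes. Theorem 5 shows that individual decisions can remain unstable when the count never changes.

The guarantees require a common target population, and the guarantees on realized regions also require a common seed. The benchmark $V(6)$ can be well below $V(0)$ when large segments merge inside the band. We report no experiments, and the constants are too large to calibrate $\lambda$ in practice. The optimal constant for realized individual decisions with exactly two covariates remains open.

## A PROOFS

We begin with four lemmas. Put $\Delta=6\delta$, and write $\Pi\preceq\Pi^*$ if every block of $\Pi$ lies in a block of $\Pi^*$. A *chain* is a finite monotone sequence. Its *length* in a pseudometric is the sum of the distances between consecutive terms.

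**Lemma 1.** *If two inputs are at distance at most $\delta$, then for $z\ge0$,*

$$\Pi'_{z+\Delta}\preceq\Pi_z,\quad g'_{z+\Delta}\le g_z,\quad V'(z+\Delta)\le V(z),\quad E'_{z+\Delta}\subset E_z,\quad F'_{z+\Delta}\subset F_z.$$

*Also $\theta_r\le\theta'_{r+\Delta}$ whenever $r+\Delta\le3$.*

The lemma is symmetric in the inputs. Applied to two equal inputs, it shows that each object is monotone in its index.

*Proof.* The definition of $t_p$ gives $|t_p-t'_p|\le\|\tau-\tau'\|_\infty$. Hence

$$\tau'-t'_p-(z+\Delta)\lambda/6\le\tau-t_p-z\lambda/6.$$

The analogous inequality holds for overlap, so $\mathcal S'_{z+\Delta}\subset\mathcal S_z$. Each segment of the smaller set lies in one segment of the larger, and the first three claims follow.

Let $c=\theta'_{r+\Delta}$. Then $\{g_{6-r}>c\}\subset\{g'_{6-r-\Delta}>c\}$. The latter set is covered by fewer than $m$ segments of $\Pi'_{r+\Delta}$, hence by fewer than $m$ segments of $\Pi_r$. Thus $\theta_r\le c$. The inclusions for $E$ and $F$ follow from their definitions. □

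**Lemma 2.** *Let $X_z,X'_z$ be decreasing families in a partially ordered set, with $X'_{z+\Delta}\preceq X_z$ and $X_{z+\Delta}\preceq X'_z$. Suppose every chain drawn from their members with indices in $[0,1+\Delta]$ has length at most $K$ in a pseudometric $\rho$. Then*

$$\int_0^1\rho(X_z,X'_z)\,dz\le2K\Delta.$$

*Proof.* The case $\Delta=0$ is immediate. Otherwise, the triangle inequality gives

$$2\rho(X_z,X'_z)\le\rho(X_z,X'_{z+\Delta})+\rho(X'_z,X_{z+\Delta})+\rho(X_z,X_{z+\Delta})+\rho(X'_z,X'_{z+\Delta}).$$

Sum over $z=z_0,z_0+\Delta,\ldots$ in $[0,1]$. The right side is the total length of four chains, two alternating between the families and two staying in one family. It is therefore at most $4K$. Integrate over $z_0\in[0,\Delta)$. □

Call a block *marked* if it meets $E\cup F$. Call $\Pi$ *proper* if it covers $E\cup F$, its marked blocks have positive mass, and its total mass is at most $p$.

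**Lemma 3.** *(a) Fix $\Pi$ and a ranking of its blocks. If one of $E,F$ increases along a chain while the other stays fixed, each point changes treatment status at most twice.*

*(b) Fix $E$, $F$ and a total order on $E$. Suppose a contender $C$ outranks a contender $B$ exactly when some point of $C\cap E$ precedes all of $B\cap E$. Then for proper $\Pi\preceq\Pi^*$,*

$$\operatorname{Sel}(\Pi,E,F)\subset\operatorname{Sel}(\Pi^*,E,F).$$

*Proof.* Say that a block is *ahead* of a contender if it is forced or is a higher-ranked contender. A contender is selected exactly when fewer than $m$ blocks are ahead of it.

(a) While a block remains a contender, the number ahead of it cannot decrease. As $E$ grows, a block can enter the selection once and later leave. As $F$ grows, it can leave once and later return as a forced block.

(b) Let a selected block $B$ lie in $B^*\in\Pi^*$. We may assume that $B^*$ is not forced, so both are contenders. Every block ahead of $B^*$ contains either a point of $F$ or a point of $E$ preceding all of $B\cap E$. The block of $\Pi$ containing this point is ahead of $B$. This assignment is injective, so $B^*$ is selected. □

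**Lemma 4.** *Fix $E,F$ and use the mass rule. Every chain of proper families has length at most $24p$ in the pseudometric*

$$\rho(\Pi,\Pi^*)=\mathbb E\,P\big(\operatorname{Sel}(\Pi,E,F)\triangle\operatorname{Sel}(\Pi^*,E,F)\big).$$

*Proof.* The priority (2) increases under inclusion and satisfies $P(B)\le9w(B)$. Disjoint blocks of positive mass have independent, atomless priorities. Since $T(B)$ is exponential with rate $P(B)$,

$$\mathbb P(w(B)\le c)=\psi(P(B)/c),\qquad\psi(y)=\begin{cases}\exp(-y),&0\le y\le8,\\ \exp\{-y/(9-y)\},&8<y<9,\\ 0,&y\ge9.\end{cases}$$

On $(8,9)$, putting $u=1/(9-y)>1$ gives $|\psi'(y)|=9u^2\exp(1-9u)\le9\exp(-8)$. Thus $\psi$ is $1$-Lipschitz everywhere and $9\exp(-8)$-Lipschitz on $[7,\infty)$.

Traverse the chain in increasing order, ignoring unmarked blocks. By properness, every new marked block contains an old marked block. Each step can therefore be divided into two kinds of move:

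- merge two marked blocks;
- enlarge a marked block by a set $D$ disjoint from all marked blocks.

The sets $D$ are pairwise disjoint over the whole chain and have total mass at most $p$. Let $M_+$ and $M_-$ be the expected masses entering and leaving the selection, summed over all moves. The length of the chain is at most $M_++M_-$, and telescoping gives

$$M_+-M_-\le p.\tag{3}$$

A move involving a forced block removes nobody. For any other move, let $k$ be $m$ minus the number of forced blocks. Nobody is removed if $k\le0$, or if fewer than $k$ contenders are uninvolved in the move. Otherwise, condition on the priorities of the uninvolved contenders, and let $c$ be their $k$-th largest. A removal occurs only if every involved block was below $c$ and the new block is above $c$. The removed block is the one with priority $c$, so its mass is at most $9c$.

*Enlargement.* For a move from $B$ to $B\cup D$, the removal probability is

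$$\psi(P(B)/c)-\psi(P(B\cup D)/c)\le P(D)/c.$$

The expected mass removed is at most $9P(D)$.

*Merger.* Let $B_1,B_2$ have masses $v_1\ge v_2$, and put $y_i=v_i/c$. By independence and monotonicity, the removal probability is

$$q=\psi(y_1)\psi(y_2)-\psi(y_1+y_2).$$

It vanishes if $y_1+y_2\le8$. Otherwise $y_1>4$, and we claim that

$$q\le\exp(-4)\,y_2\,\psi(y_2).$$

If $y_2\ge1$, this follows from $q\le\psi(y_1)\psi(y_2)$. If $y_2<1$, then $y_1>7$, and

$$q\le\psi(y_1)-\psi(y_1+y_2)\le9\exp(-8)\,y_2\le\exp(-4)\,y_2\,\psi(y_2).$$

The expected mass removed is thus at most $9\exp(-4)v_2\psi(y_2)$. On the other hand, $B_2$ enters the selection whenever $w(B_1)>c>w(B_2)$. The expected mass entering is therefore at least $(1-\exp(-4))v_2\psi(y_2)$. Since $9/(\exp(4)-1)<1/5$, a merger removes in expectation at most one fifth of what it adds.

Summing over moves gives $M_-\le9p+M_+/5$. With (3), this yields $M_-\le23p/2$ and $M_++M_-\le24p$. □

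### A.1 PROOF OF THE RESULT IN SECTION 3

*Proof of Proposition 1.* Write $F=F_{U_3}$ and $\theta=\theta_{1+U_3}$, so that $\theta\le\theta_2$. Under every rule, the eligible set $E$ is contained in $E_0$ and contains $P$-almost all of $E_1$. Since $E\cup F\subset\mathcal S_2$ and $U_1\le1$, the persistence claim holds.

We have $F\subset F_0=\{g_5>\theta_1\}$, and this set is covered by fewer than $m$ segments of $\Pi_1$. Hence fewer than $m$ blocks are forced, and at most $m$ are selected.

Suppose every contender is selected. The price $\theta_3$ is the $m$-th largest gain in $\Pi_3$, or zero if there are fewer than $m$ segments. Thus $E_1$ contains every positive-gain member of an optimal choice at level $3$. Therefore $W(R)\ge V(3)\ge V(6)$.

Otherwise, exactly $m$ blocks are selected. Each meets $F$ or $E_0$, so each has value at least $\theta$. In an optimal choice at level $6$, suppose $j$ segments have gain above $\theta$. These segments lie in $F$. They are therefore contained in at most $j$ selected blocks, whose total value is at least their total gain. At least $m-j$ selected blocks remain, and each has value at least the gain of any remaining benchmark segment. Again $W(R)\ge V(6)$. □

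### A.2 PROOFS OF THE RESULTS IN SECTION 4.1

Theorems 2 and 4 are trivial for $\Delta>1/2$, so assume $\Delta\le1/2$. Every point of an eligible or forced set lies in a positive-mass segment at level $2$ of its input. By Lemma 1, this segment lies in a single block of either input at any level up to $1+\Delta$. Hence all families used below are proper.

*Proof of Theorem 2.* In (1), replace the three arguments by their primed versions one at a time. For each replacement, condition on the other two uniform variables. Apply Lemma 2 to the expected mass of the symmetric difference, using Lemma 1 for its hypotheses. Lemma 4 gives $K=24p$ for the blocks. Lemma 3(a) gives $K=2p$ for each of $E$ and $F$. The total is $2\Delta(24p+2p+2p)=336p\delta$. □

*Proof of Corollary 3.* The first bound is Theorem 2, conditional on the data. For the second, $\tau-t_p\ge\hat\tau-\hat t_p-\lambda\hat\delta$ and $P(\widehat R)\le p$. Proposition 1 and Lemma 1 then give

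$$W(\widehat R)\ge\widehat V(6)-p\lambda\hat\delta\ge V(6+6\hat\delta)-p\lambda\hat\delta.$$

The last statement follows from the triangle inequality and the conditional Markov inequality. □

### A.3 PROOFS OF THE RESULTS IN SECTION 4.2

*Proof of Theorem 4.* We again replace one argument at a time.

**Part (i).** Use the absolute difference between treatment probabilities of $x$ as the pseudometric. With $f$ forced blocks and $h$ contenders, this probability is $1$ in a forced block, $\min\{1,(m-f)_+/h\}$ in a contender, and $0$ elsewhere. Along an increasing chain of proper families, neither $f$ nor $h$ increases. A point in a marked block stays in a marked block, and a point in a forced block stays in a forced block. The probability is therefore nondecreasing, so $K=1$.

For chains in $E$ or $F$, realize the lottery by one random ordering of all blocks. Lemma 3(a) gives $K=2$. The total is $2\Delta(1+2+2)=60\delta$.

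**Part (ii).** Use the change in the treatment indicator of $x$. Lemma 3(b), with the order of the real line, gives $K=1$ for the blocks. Lemma 3(a) gives $K=2$ for $E$ and for $F$. The total is again $60\delta$.

**Part (iii).** Put $\kappa=\log(N+1)$. A nested sequence of subsets of the roster has Jaccard length at most $\sum_{i=1}^N1/i\le2\kappa$. Its length for the indicator of $x$ is at most $1\le2\kappa$.

With the scores fixed, Lemma 3(b) gives $K=2\kappa$ for the blocks in both pseudometrics. As $F$ increases, the union of forced blocks increases and the union of selected contenders decreases. In either pseudometric, the length of their union is at most the sum of their lengths, so $K=4\kappa$. Replacing the blocks and $F$ therefore costs at most $12\kappa\Delta$.

It remains to replace $a$ by $a'$ with the blocks and $F$ fixed. Lemma 1 gives $\|a-a'\|_\infty\le\Delta$. Call the two selections $Q,Q'$. Let $k$ be the number of slots left for contenders, and assume $k>0$, since otherwise $Q=Q'$.

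Take an individual $y$ in an unforced block $B$, and condition on all shifts except $\eta_y$. Let $c_y$ be the maximum of the following, omitting any that do not exist: the number $1$, the other scores in $B$, and the $k$-th largest maximum score among the other unforced blocks. Up to a null set,

$$\mathcal A_y=\{a(y)+\eta_y>c_y\}$$

is the event that $B$ is selected with $y$ as its highest scorer. On this event, $Q$ equals a set $Q_y$ that does not depend on $\eta_y$. If $a(y)+\eta_y>c_y+2\Delta$, then $B$ is also selected in $Q'$.

The density of $\eta_y$ at $u\in(0,1)$ equals $\kappa\{\mathbb P(\eta_y>u)+1/N\}$. Conditionally on the other shifts, it follows that

$$\mathbb P(\mathcal A_y,\ B\not\subset Q')\le2\kappa\Delta\{\mathbb P(\mathcal A_y)+1/N\}.$$

Multiply by $\omega_y=\mathbf 1\{x\in B\}$ or by $\omega_y=P(B)/P(Q_y)$. In both cases $\omega_y$ is determined by the other shifts, $\omega_y\le1$, and $\sum_y\omega_y\mathbf 1_{\mathcal A_y}\le1$. Taking expectations and summing over $y$ gives

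$$\mathbb P(x\in Q\setminus Q')\le4\kappa\Delta,\qquad\mathbb E\,\frac{P(Q\setminus Q')}{P(Q)}\le4\kappa\Delta.$$

The same bounds hold with $Q$ and $Q'$ exchanged, so this replacement costs at most $8\kappa\Delta$. The total is $20\kappa\Delta=120\,\delta\log(N+1)$. □

*Proof of Theorem 5.* The construction draws on the interlacing argument of Kalton (2007) and on the use of decaying product measures in $\ell_\infty$ by Andoni et al. (2008).

**Inputs with two segments.** Choose $n$ individuals $x_1,\ldots,x_n$. Since $d\ge3$, we can join every pair by a polygonal arc so that the arcs meet only at common endpoints and avoid all other individuals. Triangulate the cube so that this graph is a subcomplex and every individual is a vertex.

Let $L=\lfloor\frac12\log_2n\rfloor$ and $\Omega=\{-L-1,\ldots,L+1\}$. For $\xi\in\Omega^n$, put $\phi_\xi(x_i)=\xi_i$ and interpolate linearly along each arc. Set $\phi_\xi=0$ at all vertices off the graph, and extend affinely on each simplex. Then

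$$\phi_{-\xi}=-\phi_\xi,\qquad\|\phi_\xi-\phi_{\xi'}\|_\infty\le\|\xi-\xi'\|_\infty.$$

For $r\ge0$, the set $\{\phi_\xi>r\}$ is path connected or empty. Indeed, each of its points can be joined within the set to a vertex on the graph, and from there to some $x_i$ with $\xi_i>r$. Any two such individuals are joined by their arc. The same holds for $\{\phi_\xi<-r\}$.

Take $e\equiv1/2$ and $\tau_\xi=1+\lambda|\phi_\xi|/L$. Since $n\le pN$, we have $t_p=1$. Call $\xi$ *good* if both $L+1$ and $-L-1$ occur among its coordinates. A good input has exactly two segments at each level in $[0,6]$, and $V(6)>0$. The layer must therefore return one segment.

For a fixed seed, let $\sigma(\xi)\in\{-1,1\}$ be the sign of $\phi_\xi$ on that segment, and set $\sigma(\xi)=0$ if $\xi$ is not good. The vectors $\xi$ and $-\xi$ give the *same input*. Hence $\sigma(-\xi)=-\sigma(\xi)$.

**A perturbation with a constant spectral gap.** Consider the Markov chain on $\Omega$ that moves one step toward zero with probability $1/4$ if it is not at zero, moves to each neighbor farther from zero with probability $1/8$, and otherwise stays. It is lazy and reversible, with stationary law $\nu(j)\propto2^{-|j|}$.

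Suppose $D\subset\Omega$ omits zero. If $j$ is its smallest positive element, then its positive part has mass at most $2\nu(j)$, and the stationary flow from $j$ to $j-1$ is $\nu(j)/4$. The negative part is symmetric. The flow out of $D$ is therefore at least $\nu(D)/8$. Applying this to a set or to its complement shows that the conductance is at least $1/8$.

A finite reversible chain with conductance $\Phi$ has spectral gap at least $\Phi^2/2$ (Sinclair & Jerrum, 1989). All nontrivial eigenvalues of our lazy chain thus lie in $[0,127/128]$. The same is true of its $n$-fold tensor product.

Draw $\xi\sim\nu^{\otimes n}$, and obtain $\xi'$ by one independent step in every coordinate. For each seed, $\sigma$ is odd and so has mean zero. Writing $q=\Pr(\xi\text{ is not good})$, the spectral gap gives

$$\frac{1-q}{64}\le\mathrm E_{\xi,\xi'}\big(\sigma(\xi)-\sigma(\xi')\big)^2\le4\Pr\{\sigma(\xi)\sigma(\xi')=-1\}+2q.$$

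Since $\nu(L+1)\ge2^{-L}/6$, we have $q\le2\exp(-\sqrt n/6)<10^{-3}$. Opposite signs therefore occur with probability at least $1/300$.

**Conclusion.** Averaging over the seed yields fixed good vectors $\xi,\xi'$, with $\|\xi-\xi'\|_\infty\le1$, that receive opposite signs with seed probability at least $1/300$. Their inputs are at distance at most $2/L\le5/\log_2n$.

No coordinate is positive in one vector and negative in the other. Opposite signs therefore give regions with no individual in common, and $J(R,R')=1$.

One of the two sign patterns has probability at least $1/600$. After exchanging the vectors if necessary, it is $\sigma(\xi)=1$ and $\sigma(\xi')=-1$. Choose $i$ with $\xi_i=L+1$. On this event $x_i\in R$, while $\xi'_i\ge L>0$ gives $x_i\notin R'$. □

### A.4 PROOF OF THE RESULT IN SECTION 5

*Proof of Proposition 6.* Here $t_p=1$, and every admissible region is $I_1$ or $I_2$. At $b=1$, we have $W(I_2)=\lambda p<3\lambda p/2=V(6)$, so the layer returns $I_1$. Symmetrically, it returns $I_2$ at $b=-1$.

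Divide $[-1,1]$ into $k$ equal steps, each of input distance $\delta=4/k$. At some step, the probability of returning $I_1$ changes by at least $1/k=\delta/4$. The two outputs then differ with at least this probability, and whenever they differ, their symmetric difference has mass $p$. For a deterministic layer, the probability changes by one. □
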